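# A Correction and a Short Proof of the Loss Bound for Online Minimum Description Length (MDL) Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on *Minimum Description Length (MDL)* regularization for online learning (Shamir, 2015, Theorem 2) is revisited. It asserts that a per-feature mixture attains the loss of the best feature subspace, up to a term negligible relative to the regret. As printed, the theorem is false, already for two features and one fixed convex loss. An amended theorem is proved in a few lines, using only a Lipschitz inequality and the integral test. It uses the comparator to which the original proof sketch applies, and a growth condition that covers all rounds. Neither amendment can be dropped. The resulting bound is explicit and scales with the description length of the subspace. The printed bound is recovered for separable losses with an eventually fixed, unique best subspace. A subspace regret bound is obtained for smooth losses, including logistic regression.

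**Keywords:** Minimum Description Length (MDL), online learning, feature selection, Bayesian mixture

## 1. Introduction and Overview

The *MDL* principle (Rissanen, 1978) admits a parameter into a model only if it saves more than it costs. Shamir (2015) applied it, feature by feature, to online convex optimization (Zinkevich, 2003). His *MDL Mixture (MM)* algorithm multiplies each coefficient of a *base algorithm* by a Sigmoid of that feature's *benefit score*. His main theorem states that, if the scores grow fast enough, MM performs essentially as well as the base algorithm run on the best subset of features.

The weights are of the exponential type studied by Littlestone and Warmuth (1994). For linear losses, per-coordinate Sigmoids coincide with exponential weights over all subsets (Putta and Shetty, 2019). Diverging cumulative losses were used to control the weights of inferior experts by van Erven et al. (2011). For the MM theorem itself, the only argument known to us is the sketch in Appendix A of Shamir (2015), which defers details to a manuscript in preparation. The sketch has four stages. It linearizes the losses, interprets the update as *Follow-The-Regularized-Leader (FTRL)*, decouples the coordinates, and sums Sigmoid tails over intervals of scores.

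**We do not prove the theorem at its printed strength, because that statement is false.** The sketch freezes the gradients seen by MM and then identifies the run on a subspace with a restriction of the full run. A separate run on the subspace, however, sees different gradients. In addition, the growth condition ignores rounds in which a score has the wrong sign.

Once these two points are amended, the first three stages of the sketch become unnecessary. We bound the distance between predictors, and the loss bound follows from Lipschitz continuity. The idea of grouping rounds by score is Shamir's. Here, one integral handles selected and unselected features together and evaluates to the code length of the selection. The proof uses no linearization, no regret bound, and no property of the base update.

**Paper Outline:** Section 2 fixes notation, and Section 3 recalls the algorithm and its published bound. Section 4 gives the amended theorem and its consequences. Section 5 gives the counterexamples. The main proof is in Appendix A, and the counterexamples are verified in Appendix B.

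## 2. Problem Formulation, Background, and Notation

In each round $t=1,\ldots,T$, a predictor is chosen from $\mathcal X\subseteq\mathbb R^k$, a product of closed intervals containing $0$. A convex loss $f_t:\mathbb R^k\to\mathbb R$ is then revealed. We write $f_{1:T}\triangleq\sum_{t\le T}f_t$, and $\mathcal L(\mathcal A)$ for the total loss of algorithm $\mathcal A$. As in Shamir (2015, Section 5.1), sub-gradients are bounded. If $G$ bounds their entries on $\mathcal X$, then

$$|f_t(\mathbf x)-f_t(\mathbf y)|\le G\|\mathbf x-\mathbf y\|_1,\qquad \mathbf x,\mathbf y\in\mathcal X.\tag{1}$$

The base algorithm is linearized FTRL started at $\mathbf 0$, with each coordinate updated from its own past gradients. The main example is *FTRL-Proximal*, which plays

$$\mathbf x_{t+1}=\arg\min_{\mathbf x\in\mathcal X}\Big\{\mathbf g_{1:t}\cdot\mathbf x+\sum_{\tau\le t}\frac{\varphi_\tau}{2}\|\mathbf x-\mathbf x_\tau\|_2^2\Big\},\qquad \eta_t\triangleq 1/\varphi_{1:t}.$$

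This is the recursion $\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf g_t$ for as long as that recursion stays in $\mathcal X$.

We quote one result, which is not used for the main theorem. On $[-D,D]$, with $\eta_t=\eta/\sqrt t$ and any numbers $|g_t|\le G$, FTRL-Proximal satisfies (McMahan, 2017, Theorem 2)

$$\sum_{t\le T}g_t(x_t-u)\le\frac{2D^2}{\eta_T}+\frac12\sum_{t\le T}\eta_tg_t^2\le\Big(\frac{2D^2}{\eta}+\eta G^2\Big)\sqrt T,\qquad |u|\le D.\tag{2}$$

A *selector* $\mathbf s\in\{0,1\}^k$ specifies $m\triangleq\|\mathbf s\|_0$ features. The *stand-alone run* on $\mathbf s$ applies the base algorithm to these features and holds the others at $0$. It plays $\mathbf x_t^{(\mathbf s)}$ and has total loss $\mathcal L(\mathbf s)$. Its regret, $\mathrm{Regret}(\mathbf s)$, is the supremum of $\mathcal L(\mathbf s)-f_{1:T}(\mathbf u)$ over $\mathbf u\in\mathcal X$ supported on $\mathbf s$. Let $\mathbf s^*\triangleq\arg\min_{\mathbf s}\mathcal L(\mathbf s)$ and $m^*\triangleq\|\mathbf s^*\|_0$.

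For a fixed prior $\alpha\in(0,1)$, the *description length* of $\mathbf s$ is

$$\ell(\mathbf s)\triangleq-m\log\alpha-(k-m)\log(1-\alpha).$$

## 3. The MDL Mixture Algorithm and Its Published Bound

MM is Algorithm 3 of Shamir (2015), taken with no floor on the scores ($\gamma=-\infty$), as in his theorem. It keeps a *base predictor* $\bar{\mathbf x}_t$ and scores $\mathbf B_t$, both initially $\mathbf 0$, and plays a *mixed predictor* $\tilde{\mathbf x}_t$. Let $\tilde{\mathbf x}_{+i,t}$ and $\tilde{\mathbf x}_{-i,t}$ denote $\tilde{\mathbf x}_t$ with entry $i$ replaced by $\bar x_{i,t}$ and by $0$, respectively.

**Algorithm 1** MDL Mixture, round $t$ (each step for all $i$)

1. Play $\tilde x_{i,t}=w_{i,t}\bar x_{i,t}$, where $w_{i,t}=\alpha e^{B_{i,t}}/(1-\alpha+\alpha e^{B_{i,t}})$.
2. Let $\bar g_{i,t}$ be entry $i$ of a sub-gradient of $f_t$ at $\tilde{\mathbf x}_{+i,t}$.
3. Set $B_{i,t+1}=B_{i,t}+f_t(\tilde{\mathbf x}_{-i,t})-f_t(\tilde{\mathbf x}_{+i,t})$.
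4. Pass $\bar g_{i,t}$ to the base algorithm to obtain $\bar x_{i,t+1}$.

The *signed score* $B^{\mathbf s}_{i,t}\triangleq(2s_i-1)B_{i,t}$ is positive when the score agrees with $s_i$. Fix $c>0$, and let $\mathcal T_{i,j}$ be the set of rounds $t\le T$ with $B^{\mathbf s}_{i,t}\in(cj,c(j+1)]$. With empty maxima equal to $0$, define

$$M(\mathbf s)\triangleq\max_{i,\;j\ge0}\Big\{|\mathcal T_{i,j}|\cdot\max_{t\in\mathcal T_{i,j}}|\bar x_{i,t}|\Big\},\qquad Z(\mathbf s)\triangleq\max_i\sum_{t\le T:\;B^{\mathbf s}_{i,t}\le0}|\bar x_{i,t}|.\tag{3}$$

The published growth condition, read uniformly in $j$ as the sketch uses it, is

$$M(\mathbf s^*)=o\{\mathrm{Regret}(\mathbf s^*)\}.\tag{4}$$

The published theorem claims that (4) implies, for some constants $C_1$ and $C_2$,

$$\mathcal L(\mathrm{MM})\le\mathcal L(\mathbf s^*)+\Big\{C_1\frac{\alpha}{1-\alpha}m^*+C_2\frac{1-\alpha}{\alpha}(k-m^*)\Big\}\cdot o\{\mathrm{Regret}(\mathbf s^*)\}.\tag{5}$$

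## 4. Analysis and Loss Bounds

### 4.1 Loss for MDL Mixture

The first amendment concerns the comparator. Let $\bar{\mathbf x}_{\mathbf s,t}$ have entries $s_i\bar x_{i,t}$, and define

$$\bar{\mathcal L}(\mathbf s)\triangleq\sum_{t\le T}f_t(\bar{\mathbf x}_{\mathbf s,t}).$$

This is the loss of the base algorithm on $\mathbf s$ when it receives the gradients recorded by MM. It is the run for which the identification in the sketch is valid.

The second amendment extends (4) to the rounds it omits:

$$Z(\mathbf s^*)=o\{\mathrm{Regret}(\mathbf s^*)\}.\tag{6}$$

For fixed $\mathbf s^*$ and diverging regret, (6) holds whenever the signed scores are eventually positive. Shamir (2015) describes his condition in words as requiring these scores to grow, so (6) appears to be intended.

**Theorem 1** *For every $T$, $\mathbf s$, and $c>0$, let $\Delta(\mathbf s)\triangleq kZ(\mathbf s)+(1+1/c)M(\mathbf s)\ell(\mathbf s)$. Then,*

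$$\big|\mathcal L(\mathrm{MM})-\bar{\mathcal L}(\mathbf s)\big|\le G\sum_{t\le T}\|\tilde{\mathbf x}_t-\bar{\mathbf x}_{\mathbf s,t}\|_1\le G\Delta(\mathbf s).\tag{7}$$

*In particular, under (4) and (6), the bound (5) holds with $\bar{\mathcal L}(\mathbf s^*)$ in place of $\mathcal L(\mathbf s^*)$.*

Appendix A contains the complete proof. Because (7) holds for all selectors, it also applies to the minimizer of $\bar{\mathcal L}$.

The quantity $\ell(\mathbf s)$ is exactly the penalty of the complete mixture over $2^k$ subspaces (Shamir, 2015, Proposition 1). It is at most $\frac{1-\alpha}{\alpha}m+\frac{\alpha}{1-\alpha}(k-m)$. The two odds factors are interchanged in (5), which is immaterial for fixed $\alpha$.

### 4.2 Loss for Separable and Smooth Objectives

Call the losses *separable* if $f_t(\mathbf x)=\sum_if_{i,t}(x_i)$, with sub-gradients chosen by the same per-coordinate rule in every run. This includes linear losses, which are the setting of the sketch. Here neither amendment is needed.

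**Corollary 2** *Fix a sequence of separable losses. Suppose that one selector $\mathbf s^*$ uniquely minimizes $\mathcal L$ for all large $T$, and that $\mathrm{Regret}(\mathbf s^*)\to\infty$. Then, (4) implies (5) as printed.*

**Proof** The gradient received by coordinate $i$ depends only on that coordinate's base value. By induction, $\mathbf x_t^{(\mathbf s)}=\bar{\mathbf x}_{\mathbf s,t}$, so $\mathcal L=\bar{\mathcal L}$. Moreover,

$$B_{i,T+1}=\sum_{t\le T}\big[f_{i,t}(0)-f_{i,t}(\bar x_{i,t})\big].$$

Thus, flipping bit $i$ of $\mathbf s^*$ increases $\mathcal L$ by exactly $B^{\mathbf s^*}_{i,T+1}$, which must be positive for all large $T$. Hence $Z(\mathbf s^*)=O(1)$, and Theorem 1 applies. □

For smooth losses, (7) gives a guarantee against every fixed predictor in the subspace.

**Corollary 3** *Let the base algorithm be FTRL-Proximal on $\mathcal X=[-D,D]^k$ with $\eta_t=\eta/\sqrt t$. Suppose the losses are differentiable, with $\|\nabla f_t(\mathbf x)-\nabla f_t(\mathbf y)\|_\infty\le\beta\|\mathbf x-\mathbf y\|_1$ on $\mathcal X$. Then, for every $\mathbf s$ and every $\mathbf u\in\mathcal X$ supported on $\mathbf s$,*

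$$\mathcal L(\mathrm{MM})-f_{1:T}(\mathbf u)\le m\Big(\frac{2D^2}{\eta}+\eta G^2\Big)\sqrt T+(G+2\beta Dm)\Delta(\mathbf s).$$

**Proof** Let $e_t\triangleq\|\tilde{\mathbf x}_t-\bar{\mathbf x}_{\mathbf s,t}\|_1$. If $s_i=1$, then $\|\tilde{\mathbf x}_{+i,t}-\bar{\mathbf x}_{\mathbf s,t}\|_1\le e_t$, so $\bar g_{i,t}$ is within $\beta e_t$ of $\partial_if_t(\bar{\mathbf x}_{\mathbf s,t})$. By convexity,

$$f_t(\bar{\mathbf x}_{\mathbf s,t})-f_t(\mathbf u)\le\sum_{i:\,s_i=1}\bar g_{i,t}(\bar x_{i,t}-u_i)+2\beta Dm\,e_t.$$

Sum over $t$, and apply (2) and (7). □

Logistic regression with feature values in $[-A,A]$ has $G=A$ and $\beta=A^2/4$. For fixed $k$, if $M(\mathbf s^*)$ and $Z(\mathbf s^*)$ are $o(\sqrt T)$, the leading term is $O(m^*\sqrt T)$. This is the rate that motivated the published theorem.

### 4.3 Loss for Regularized MDL Mixture

The *Regularized MDL Mixture (RMM)* (Shamir, 2015, Algorithm 4) keeps the same state as MM, but plays $0$ in coordinate $i$ whenever $B_{i,t}\le\mu$.

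**Corollary 4** *For every $\mathbf s$ and $\mu\ge0$,*

$$\mathcal L(\mathrm{RMM})\le\bar{\mathcal L}(\mathbf s)+G\Delta(\mathbf s)+Gm\lceil\mu/c\rceil M(\mathbf s).$$

**Proof** If $s_i=0$, thresholding only reduces the distance to $s_i\bar x_{i,t}$. If $s_i=1$, it raises that distance to $|\bar x_{i,t}|$ in rounds with $B_{i,t}\le\mu$. Appendix A already charges this amount when $B_{i,t}\le0$. The remaining such rounds lie in $\lceil\mu/c\rceil$ of the sets $\mathcal T_{i,j}$, each contributing at most $M(\mathbf s)$. Now apply (1). □

## 5. Counterexamples to the Published Bound

Let $k=2$, $\mathcal X=[-4,4]^2$, and $\mathbf 1\triangleq(1,1)$. The base algorithm is FTRL-Proximal with $\eta_t=1/\sqrt t$.

**Proposition 5** *Each of the following occurs for a sequence of convex losses with uniformly bounded sub-gradients on $\mathcal X$, for which $\mathbf s^*=\mathbf 1$ uniquely for all large $T$.*

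*(a) For any $\alpha$: $M(\mathbf 1)$ and $Z(\mathbf 1)$ are bounded and $\mathrm{Regret}(\mathbf 1)=\Theta(\sqrt T)$, but $\mathcal L(\mathrm{MM})-\mathcal L(\mathbf 1)=\Omega(T)$. The losses can be chosen to be either all identical or all differentiable.*

*(b) For any $\alpha$: the gradients are uniformly Lipschitz, $M(\mathbf 1)$ and $Z(\mathbf 1)$ are bounded, and $\mathrm{Regret}(\mathbf 1)=\Theta(\sqrt T)$, but $\mathcal L(\mathrm{MM})-\mathcal L(\mathbf 1)\ge\sqrt T/2$ for infinitely many $T$.*

*(c) For $\alpha=1/4$: $M(\mathbf 1)=0$, the selector $\mathbf 1$ also minimizes $\bar{\mathcal L}$, and $\mathrm{Regret}(\mathbf 1)=O(\sqrt T)$, but $\mathcal L(\mathrm{MM})-\bar{\mathcal L}(\mathbf 1)=\Omega(\sqrt T)$.*

The proof is in Appendix B. Part (a) refutes the published theorem, even with (6) added and with linearly growing scores. Its mechanism is the classical stalling of coordinate-wise methods on a nonsmooth ridge (see Warga, 1963). Part (b) shows that smoothness does not restore (5). Part (c) shows that (6) cannot be deleted from Theorem 1.

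## 6. Conclusions

The loss bound for the MDL Mixture was reduced to an elementary estimate on the distance between the mixed predictor and a restriction of the base predictor. The estimate holds at every horizon, and the prior enters it only through a description length. The comparison with a stand-alone run was established for separable losses and refuted in general, even under smoothness. For the logistic loss, a subspace regret bound was proved, while the stand-alone comparison is not decided here.

## References

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

H. B. McMahan. A survey of algorithms and analysis for adaptive online learning. *JMLR*, 18(90):1–50, 2017. arXiv:1403.3465.

S. R. Putta and A. Shetty. Exponential weights on the hypercube in polynomial time. In *AISTATS*, 2019. arXiv:1806.04594.

J. Rissanen. Modeling by shortest data description. *Automatica*, 14:465–471, 1978.

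G. I. Shamir. Minimum description length (MDL) regularization for online learning. *JMLR: Workshop and Conference Proceedings*, 44:260–276, 2015.

T. van Erven, P. Grünwald, W. M. Koolen, and S. de Rooij. Adaptive Hedge. In *NIPS*, 2011. arXiv:1110.6416.

J. Warga. Minimizing certain convex functions. *Journal of the Society for Industrial and Applied Mathematics*, 11(3):588–593, 1963.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, pages 928–936, 2003.

## Appendix A - Proof of Theorem 1

The first inequality in (7) follows from (1). For the second, fix $i$. Let $p=\alpha$ if $s_i=1$, and $p=1-\alpha$ otherwise. In both cases, Step 1 gives

$$|w_{i,t}-s_i|=q(B^{\mathbf s}_{i,t}),\qquad q(b)\triangleq\frac{1-p}{1-p+pe^{b}}=-\frac{d}{db}\log\big(p+(1-p)e^{-b}\big).$$

The function $q$ is decreasing and lies in $(0,1)$. Grouping the rounds as in (3) therefore gives

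$$\sum_{t\le T}|\tilde x_{i,t}-s_i\bar x_{i,t}|=\sum_{t\le T}q(B^{\mathbf s}_{i,t})\,|\bar x_{i,t}|\le Z(\mathbf s)+M(\mathbf s)\sum_{j\ge0}q(cj).$$

By the integral test,

$$\sum_{j\ge0}q(cj)\le q(0)+\frac1c\int_0^\infty q(b)\,db=1-p+\frac1c\log\frac1p\le\Big(1+\frac1c\Big)\log\frac1p.$$

The terms $\log(1/p)$ sum over $i$ to $\ell(\mathbf s)$, which proves (7).

Under (4) and (6), $G\Delta(\mathbf s^*)=k\cdot o\{\mathrm{Regret}(\mathbf s^*)\}$. This is the error term in (5), with $C_1=(1-\alpha)/\alpha$ and $C_2=1/C_1$. □

## Appendix B - Proof of Proposition 5

Throughout, the sub-gradient of $|\cdot|$ at $0$ is taken to be $0$, and $c=2\alpha$.

**Part (a).** In every round, use

$$f(\mathbf x)=|x_1-x_2|+|x_1+x_2-\pi|.$$

*The stand-alone runs.* By symmetry, $\mathbf x_t^{(\mathbf 1)}=z_t\mathbf 1$, where $z_1=0$ and $z_t$ takes a step of length $1/\sqrt t$ in the direction of $\pi/2$. It never equals $\pi/2$, because it is algebraic. Thus $d_t\triangleq|z_t-\pi/2|$ obeys

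$$d_{t+1}=|d_t-1/\sqrt t|.$$

By induction, $d_t\le2/\sqrt t$, which also keeps the run in $\mathcal X$. In addition, $d_t+d_{t+1}\ge1/\sqrt t$. Since $\min_{\mathcal X} f=0$,

$$\mathrm{Regret}(\mathbf 1)=\mathcal L(\mathbf 1)=2\sum_{t\le T}d_t=\Theta(\sqrt T).$$

On both axes $f\ge\pi$, so every other selector loses at least $\pi T$.

*The mixture.* Round 1 produces $\bar{\mathbf x}_2=\mathbf 1$ and $\mathbf B_2=\mathbf 0$. Suppose that $\bar{\mathbf x}_t=\mathbf 1$ and that the two scores are equal and nonnegative. Their common weight $w$ lies in $[\alpha,1)$, and

$$\bar g_{1,t}=\partial_1f(1,w)=1-1=0,\qquad B_{1,t+1}-B_{1,t}=f(0,w)-f(1,w)=2w\ge c.$$

The second coordinate is symmetric. Hence $\bar{\mathbf x}_t=\mathbf 1$ for all $t\ge2$, and each $\mathcal T_{i,j}$ with $j\ge0$ has at most one element. It follows that $M(\mathbf 1),Z(\mathbf 1)\le1$. Yet MM loses $f(w,w)=\pi-2w>1$ in every round $t\ge2$.

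*Differentiable version.* In round $t$, replace $|u|$ by $(u^2+\epsilon_t^2)/(2\epsilon_t)$ on $|u|<\epsilon_t$. Choose $0<\epsilon_t\le2^{-t}$ below the magnitude of every nonzero argument of $|\cdot|$ that MM or the run on $\mathbf 1$ uses in that round. The iterates of these two runs and the scores are unchanged. Each $f_t$ increases by at most $\epsilon_t$, so all the conclusions persist.

**Part (b).** Keep the first two differentiable losses of part (a), and let $\delta\triangleq1/\sqrt2$. Then $\bar{\mathbf x}_3=\mathbf 1$, both scores equal $2\alpha$, and $\mathbf x_3^{(\mathbf 1)}=(1+\delta)\mathbf 1$. For $t\ge3$, use

$$f_t(\mathbf x)=\sum_{i=1}^2\big[16\max(1-x_i,0)^2-\zeta_tx_i\big],\qquad\zeta_t\in\{-1,1\}.$$

The signs come in blocks of $h$ plus signs followed by $h$ minus signs. Blocks have $h=1$, except for infinitely many long ones. The $n$th long block starts at a round $t_n\ge4^n$ and has $h=\lfloor\sqrt{t_n}\rfloor$. Thus $S_T\triangleq\zeta_{3:T}\ge\sqrt T/2$ for infinitely many $T$.

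*The iterates.* Let $v_t\triangleq\sum_{3\le\tau<t}\zeta_\tau/\sqrt\tau$. During a block starting at round $t$, this sum exceeds its starting value by an amount in $[0,1]$. Its net increase over the block is

$$\sum_{r=0}^{h-1}\big[(t+r)^{-1/2}-(t+h+r)^{-1/2}\big]\in\big[0,\;h^2t^{-3/2}/2\big].$$

These increases total at most $\delta$ over the short blocks and at most $1/2$ over the long ones. Hence $0\le v_t\le3/2+\delta$. By separability and induction, for $t\ge3$,

$$\bar{\mathbf x}_t=(1+v_t)\mathbf 1,\qquad\mathbf x_t^{(\mathbf 1)}=(1+\delta+v_t)\mathbf 1,$$

since both points lie in $[1,4]^2$, where the gradient is $-\zeta_t\mathbf 1$.

*The losses.* From round 3 on, the run on $\mathbf 1$ loses at most $8$ per round, and every other selector loses at least $12$. Each score grows by at least $12$ per round, so $M(\mathbf 1)\le4$ and $Z(\mathbf 1)\le1$. By (7),

$$\mathcal L(\mathrm{MM})=\bar{\mathcal L}(\mathbf 1)+O(1)=\mathcal L(\mathbf 1)+2\delta S_T+O(1),$$

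which gives the claimed gap.

*The regret.* Convexity and (2) give $\mathrm{Regret}(\mathbf 1)\le O(\sqrt T)$. Comparing with the fixed point $\mathbf x^{(\mathbf 1)}_{T+1}$ gives

$$\mathrm{Regret}(\mathbf 1)+O(1)\ge2\sum_{t=3}^T\zeta_t(v_{T+1}-v_t)=\sum_{t=3}^T\frac{2\zeta_tS_t}{\sqrt t}=\sum_{t=3}^T\frac{S_t^2-S_{t-1}^2+1}{\sqrt t}\ge\sum_{t=3}^T\frac1{\sqrt t}.$$

The last step is summation by parts, with $S_2=0$.

**Part (c).** Let $\alpha=1/4$. For odd $t$, put $\lambda_t\triangleq\sqrt{(t+1)/t}$, and use

$$f_t(\mathbf x)=-x_1-x_2,\qquad f_{t+1}(\mathbf x)=\lambda_t\big(2|x_1-x_2|-x_1-x_2\big).$$

Suppose $\bar{\mathbf x}_t=\mathbf B_t=\mathbf 0$, as holds at $t=1$. Round $t$ moves the base predictor to $\mathbf 1/\sqrt t$ and leaves the scores at $0$, so both weights are $w=1/4$. In round $t+1$, each coordinate receives gradient $\lambda_t$ and returns to $0$. Each score changes by $\lambda_t(4w-1)/\sqrt t=0$. Thus all scores vanish forever, and $M(\mathbf 1)=0$.

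Over these two rounds, MM loses $-\lambda_t/(2\sqrt t)$, while $\bar{\mathcal L}(\mathbf 1)$ changes by $-2\lambda_t/\sqrt t$. For the other selectors, $\bar{\mathcal L}$ does not decrease. Hence $\mathbf 1$ minimizes $\bar{\mathcal L}$, and $\mathcal L(\mathrm{MM})-\bar{\mathcal L}(\mathbf 1)=\Omega(\sqrt T)$.

Finally, $(4,4)$ minimizes every loss on $\mathcal X$, with value at most $-8$. By (2), $0\le\mathrm{Regret}(\mathbf 1)=O(\sqrt T)$, so $\mathcal L(\mathbf 1)\le-8T+O(\sqrt T)$. Every other selector has $\mathcal L(\mathbf s)\ge-4T$. Therefore $\mathbf s^*=\mathbf 1$ for all large $T$. □
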